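# An Approximation Scheme for Contiguous Districting on Fine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The districting model of Hess et al. (1965) minimizes the moment of inertia of $k$ population-balanced districts. Validi et al. (2022) observed that requiring contiguity barely changes its optimal value or its difficulty on tract-level maps. We prove a counterpart of this observation for *fine* maps, in which parcels are small relative to the local district radius and a parcel-wide corridor holds few people. For a convex polygonal state of fixed shape and any $k$, we compute $k$ contiguous districts of whole parcels. Their populations meet the bounds up to a factor $1\pm\varepsilon$, and their moment of inertia is at most $1+\varepsilon$ times the optimum without contiguity. The required fineness does not depend on $k$. It is polynomial in $\varepsilon/\log\Delta$, where $\Delta$ is the state's diameter divided by the least distance between parcel centers. For fixed $\varepsilon$, the running time is polynomial in the input size and $\Delta$. If the bounds allow a fixed percentage deviation, they can be met exactly, with an additive error in the objective. This version extends to nonconvex polygonal states when the map is finer by a factor $k^2$ and moments are taken about district centroids.

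**Keywords:** political districting • contiguity • moment of inertia • approximation scheme • local search

## 1. Introduction

A districting plan divides the land parcels of a state among $k$ districts. Each district should be contiguous, hold about $1/k$ of the population, and be compact. Hess et al. (1965) expressed the last two requirements as an integer program and left contiguity to be repaired by hand. For decades afterward, contiguity was regarded as the difficult part of the problem (Ricca et al. 2013).

Validi et al. (2022) challenged this view. They solved the same 21 tract-level instances with and without contiguity constraints, and in each case the optimal objective rose by less than 0.3%. Coarse maps behaved differently. At the county level, contiguity raised the objective for Maine by 77% and made four instances infeasible. The states with the most districts remained out of reach.

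These experiments raise two questions. Is contiguity always cheap once parcels are small? If so, can a nearly optimal contiguous plan be found efficiently when $k$ is large?

The difficulty is uneven population. A rural district may border many urban ones, and a corridor drawn to reach a few remote residents may collect many people on its way. Those few residents may also dominate the objective. Any repair must control the population of every district, at every scale.

We answer both questions for the fine maps of Section 2.3, in the following sense.

1. In a convex polygonal state, we find a contiguous plan within a factor $1+\varepsilon$ of the *noncontiguous* optimum, while relaxing the population bounds by a factor $1\pm\varepsilon$ (Theorem 1). The number of districts is part of the input. On a uniform grid, polylogarithmically many parcels per district suffice.
2. With a fixed percentage tolerance, we meet the population bounds exactly, at a small additive cost (Theorem 2). If the population density is at most a constant times its average, this is an approximation scheme that violates no constraint.
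3. The additive guarantee extends to every polygonal state, provided that the map is finer by a factor $k^2$ and moments are taken about centroids (Theorem 2).

The running times are polynomial in the input size and in the spread $\Delta$ of the map. The constants are very large, and we make no claim about practical speed.

The proof rests on a property of locally optimal plans. After the population is replaced by $O_\varepsilon(k)$ points, an exchange argument shows that the segment from a district's center to any of its points passes through nearly empty territory. These segments can therefore serve as corridors. We turn them into disjoint trees and then realize the trees with whole parcels.

## 2. Background and Literature Review

### 2.1. Algorithms and Guarantees for Districting

Exact methods impose contiguity through flows (Shirabe 2009) or separator inequalities (Oehrlein and Haunert 2017, Validi et al. 2022). They have no polynomial running time bound. Some assumption on the map is unavoidable, because it is NP-complete to decide whether a planar graph can be partitioned into connected triples (Dyer and Frieze 1985). On general graphs, connected $k$-median is hard to approximate within $n^{1-\varepsilon}$ even without population bounds (Eube et al. 2025).

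Hettle et al. (2021) give contiguous plans with a constant-factor guarantee for the number of cut edges on uniformly populated rectangular grids. Cohen-Addad et al. (2018) compute convex, balanced districts for the moment-of-inertia objective, but these are only locally optimal and may split parcels. Without contiguity and lower bounds, the Hess model becomes capacitated $k$-means. Following Arora et al. (1998), Cohen-Addad (2020) presents a quasi-polynomial scheme for it in low dimension, and a polynomial scheme for capacitated $k$-median in the plane. We know of no earlier approximation scheme for the Hess model with contiguity and arbitrary $k$.

We borrow several techniques.

- Section 4 uses graded meshes (Bern et al. 1994), greedy selection by population radius (Mettu and Plaxton 2003), and coreset-style snapping (Har-Peled and Mazumdar 2004).
- Section 5 uses the exchange step of Hartigan's method (Telgarsky and Vattani 2010) and the rounding of Shmoys and Tardos (1993). Its analysis follows separator-based proofs for uncapacitated clustering (Cohen-Addad et al. 2019, Friggstad et al. 2019).
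- Section 6 threads curves through prescribed points in the manner of Pach and Wenger (2001).

### 2.2. Notation and Problem Definition

A *state* is a closed polygonal region $\Omega$ with connected interior. We fix its shape and a triangulation of it. All constants may depend on these, but not on the scale.

A *map* divides $\Omega$ into closed polygonal parcels with connected, pairwise disjoint interiors. Two parcels are adjacent in the contiguity graph if their common border has positive length. Parcel $v$ has a population $p_v\ge0$ and a center $z_v$, which lies in $\Omega$ and in the convex hull of the parcel. We scale so that the least distance between centers is one, and let $\Delta\ge2$ be the diameter of $\Omega$.

We write $D(x,t)$ for the closed disc of radius $t$ about $x$. The population of a set is that of the centers in it. The ideal district population is $\bar p:=\sum_vp_v/k$, and we assume throughout that the population bounds satisfy
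$$\bar p/2\le L\le\bar p\le U\le2\bar p .$$

A plan is *feasible* if it partitions the parcels into $k$ districts $V_1,\dots,V_k$, each of which is connected in the contiguity graph and has population in $[L,U]$. Its *Hess objective* is
$$\sum_{j=1}^k\ \min_{w\in V_j}\ \sum_{v\in V_j}p_v|z_v-z_w|^2 .$$

Our benchmark is a relaxation. A *fractional plan* chooses centers $c_1,\dots,c_k$ anywhere in the plane and sends $y_{vj}\ge0$ people from parcel $v$ to district $j$, where $\sum_jy_{vj}=p_v$. District $j$ has *load* $\sum_vy_{vj}$ and *moment* $\sum_vy_{vj}|z_v-c_j|^2$. The *cost* of the plan is the sum of the moments.

Let $\mathrm{OPT}$ be the least cost of a fractional plan with loads in $[L,U]$. It is a lower bound on the Hess model, with or without contiguity.

### 2.3. Fine Maps

The *district radius* $r(x)$ is the least $t$ such that $D(x,t)$ holds $\bar p$ people. It is small in cities and large in the countryside.

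**Definition 1** (Fine Map). A map is $\delta$-*fine* if there is an $h\in(0,\delta]$ such that, for every $x\in\Omega$:

- (F1) every parcel containing $x$ has diameter at most $h\,r(x)$; and
- (F2) the disc $D(x,h\,r(x))$ holds at most $\delta h\bar p$ people.

We take $h$ as part of the input. Condition (F2) says that a corridor one parcel wide and about one district radius long holds $O(\delta\bar p)$ people. Parcels may have any shape, and large areas may be uninhabited. A uniformly populated grid with $N$ parcels per district is $O(N^{-1/2})$-fine. For any fixed $k$ and bounded population density, $\delta$ tends to zero with the parcel diameters.

## 3. The Approximation Scheme

We now state the main results. Running times count arithmetic operations, including square roots.

**Theorem 1.** *For every convex polygonal shape, there are a constant $C$ and a function $g$ with the following property. Let $0<\varepsilon<1/2$, and let the map be $\delta$-fine with $\delta\le(\varepsilon/\log_2\Delta)^C$. Then one can compute a partition of the parcels into $k$ contiguous districts, with populations in $[(1-\varepsilon)L,(1+\varepsilon)U]$ and Hess objective at most $(1+\varepsilon)\mathrm{OPT}$. The running time is $(2k)^{g(\varepsilon)}$ times a polynomial in the input size and $\Delta$.*

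Some slack is needed here, since no feasible plan need exist when $L=U$. A percentage tolerance removes the need for it.

**Theorem 2.** *For every polygonal shape, there are a constant $C$ and a function $g$ with the following property. Let $0<\varepsilon<1/2$ and $0<\tau\le1/4$. Let $L=(1-\tau)\bar p$ and $U=(1+\tau)\bar p$, and let the map be $\delta$-fine.*

*(a) If $\Omega$ is convex and $\delta\le(\varepsilon\tau/\log_2\Delta)^C$, then one can compute a feasible plan with Hess objective at most $\mathrm{OPT}+\varepsilon\bar p\Delta^2$.*

*(b) If $\delta\le k^{-2}(\varepsilon\tau/\log_2\Delta)^C$, then one can compute a feasible plan whose moments about the district centroids sum to at most $\mathrm{OPT}+\varepsilon\bar p\Delta^2$.*

*The running time is $(2k)^{g(\varepsilon,\tau)}$ times a polynomial in the input size and $\Delta$.*

**Remark 1.** Suppose that no disc of radius $\Delta\sqrt{2\kappa/k}$ holds more than $L/2$ people. Then half of each district lies at least this far from its center, so $\mathrm{OPT}\ge\kappa\bar p\Delta^2$. Theorem 2(a) then gives a feasible plan within a factor $1+\varepsilon/\kappa$ of optimal. In particular, contiguity costs at most this factor.

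Theorem 1 is proved in Section 6.3 and Theorem 2 in Section 7. Both use the following procedure.

**Algorithm 1** (District)

```
1: cover the state with tiles and replace the population by tokens
2: partition the tokens into k groups of nearly equal size
3: while some set of at most b groups can be repartitioned more cheaply do
4:     repartition it
5: label each tile with one group
6: join the tiles of each label by pairwise disjoint connected graphs
7: redraw these graphs near the tile boundaries and assign the parcels
```

**Conventions.** We divide populations by $\bar p$, so that $\bar p=1$. We assume that $\varepsilon$ is below a small constant and that $1/\varepsilon$ is an integer. It suffices to obtain errors $O(\varepsilon)$.

A quantity is *modest* if it is at most $(\varepsilon^{-1}\log\Delta)^{O(1)}$, with an exponent independent of $C$. By choosing $C$ last, we can make $\delta$ smaller than the reciprocal of any modest quantity that arises.

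We repeatedly use
$$(s+t)^2\le(1+\varepsilon)s^2+(1+1/\varepsilon)t^2. \tag{1}$$
Call a movement of people or centers *negligible* if its population-weighted squared displacement is $O(\varepsilon^2)\mathrm{OPT}$. By (1), it changes a cost $W$ to at most $(1+\varepsilon)W+O(\varepsilon)\mathrm{OPT}$.

By (F2), every parcel has population at most $\delta^2$. A disc of radius less than $1/2$ contains at most one center, so $\mathrm{OPT}$ is at least a constant times $k$.

## 4. Reducing the Instance

This section and the next do not use convexity.

### 4.1. Tiles

Let $\eta:=\varepsilon^6$, and let $\rho(x)$ be the least $t$ such that $D(x,t)$ has population at least $\eta$. Both $\rho$ and $r$ are 1-Lipschitz, and $1/2\le\rho\le r\le\Delta$ on $\Omega$.

Write $q_Q$ for the barycenter of a triangle $Q$. Starting from the fixed triangulation, split $Q$ into four similar triangles whenever $\operatorname{diam}Q>\varepsilon\rho(q_Q)/2$. The final triangles are the *tiles*. Allot each parcel to one tile containing its center, and let $\mu_Q$ be the population allotted to $Q$.

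**Lemma 1.**

*(a) If $x\in Q$, then $\operatorname{diam}Q\le\varepsilon\rho(x)=O(\operatorname{diam}Q)$. Also, $\mu_Q<\eta$.*

*(b) For any point $z$ and constant $\lambda$, only a modest number of tiles contain a point $x$ with $|x-z|\le\lambda\rho(x)$. The total number of tiles is $k$ times a modest quantity.*

*(c) If tiles of total population at least $\eta$ have barycenters within distance $t$ of one another, then $\rho\le2t$ at each of these barycenters.*

*(d) If a fractional district with load at least $1/3$ has moment $s^2$ about $c$, then $\rho(c)\le2s$.*

**Proof.** (a) The upper bound follows from the stopping rule and the Lipschitz property. For the lower bound, either the parent of $Q$ was split or $\Delta=O(\operatorname{diam}Q)$. Finally, $Q$ lies in a disc about $q_Q$ of radius less than $\rho(q_Q)$.

(b) The value $\rho(x)$ lies in one of $O(\log\Delta)$ ranges $[t,2t)$. The tiles for one range lie within $O(t)$ of $z$, and each has area at least a constant times $\varepsilon^2t^2$. This proves the first claim. Each disc $D(q_Q,\rho(q_Q))$ has population at least $\eta$, and each parcel center lies in a modest number of these discs. This proves the second.

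(c) If $q$ is one of the barycenters, then all the population in question lies within $t+\varepsilon(\rho(q)+t)$ of $q$. Hence $\rho(q)\le t(1+\varepsilon)/(1-\varepsilon)$.

(d) At most $1/4$ of a unit of population lies farther than $2s$ from $c$. □

Apply (d) to an optimal fractional plan, and use $\rho(z_v)\le|z_v-c_j|+\rho(c_j)$. This gives
$$\sum_vp_v\,\rho(z_v)^2=O(\mathrm{OPT}). \tag{2}$$
By (a), moving everyone to the barycenter of their tile is therefore negligible.

### 4.2. Sites and Atoms

Scan the barycenters $q$ in nondecreasing order of $\rho$. Make $q$ a *site* if it is farther than $4\rho(q)$ from all earlier sites. Let $f(x)$ be the distance from $x$ to the nearest site. Then $f\le4\rho$ at barycenters, and so $f\le5\rho$ on $\Omega$.

Attach each tile to a site nearest to its barycenter. The Voronoi cell of a site $a$ contains $D(a,2\rho(a))$. Thus the tiles of $a$ have total population $M_a\ge\eta$.

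Define $\sigma_a$ by $M_a\sigma_a^2=\sum\mu_Qf(q_Q)^2$, where the sum is over the tiles of $a$. We have $\sigma_a>0$ because $\mu_Q<\eta$, and $\sum_aM_a\sigma_a^2=O(\mathrm{OPT})$ by (2).

A tile of $a$ is *far* if $f(q_Q)>\sigma_a/\varepsilon^2$, and *near* otherwise. The far tiles hold at most $\varepsilon^4M_a$. Classify the near tiles by their barycenters, using a square grid of side $\varepsilon\sigma_a$. This uses $O(\varepsilon^{-6})$ squares. Three quarters of $M_a$ lies within $2\sigma_a$ of $a$. Hence some square meeting $D(a,2\sigma_a)$ holds at least a constant times $\varepsilon^2M_a$. Call it the *main* square.

Each square holding at least $\varepsilon^{12}M_a$ forms an *atom*, positioned at the barycenter of one of its tiles. All remaining tiles of $a$, including the far ones, join the main atom. This construction has three properties.

- Moving the near tiles to their atoms is negligible. Tiles that stay in their own square contribute $O(\varepsilon^2)M_a\sigma_a^2$. The others contribute $O(\varepsilon^{-6}\cdot\varepsilon^{12}\cdot\varepsilon^{-4})M_a\sigma_a^2$.
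- Far tiles make up an $O(\varepsilon^2)$ fraction of the main atom.
- A far barycenter $q$ is within $(1+3\varepsilon^2)f(q)$ of its atom.

Moving the far tiles need not be negligible, but its cost is nearly the same in every good plan. Let
$$E:=\sum_{Q\text{ far}}\mu_Qf(q_Q)^2=O(\mathrm{OPT}).$$

**Lemma 2.** *(a) Some fractional plan for the atoms has loads in $[L-O(\varepsilon^2),U+O(\varepsilon^2)]$ and cost at most $(1+O(\varepsilon))\mathrm{OPT}-E$.*

*(b) Take a fractional plan for the atoms with cost $W$, and divide each tile in the same proportions as its atom. The resulting cost is at most $(1+O(\varepsilon))(W+E)+O(\varepsilon)\mathrm{OPT}$.*

**Proof.** (a) Move an optimal plan to the barycenters, and let $s_j^2$ be its moments there. Their sum is at most $(1+O(\varepsilon))\mathrm{OPT}$. The barycenters within $2s_j$ of $c_j$ carry population at least $\eta$, so Lemma 1(c) gives $f(c_j)=O(s_j)$.

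People in near tiles keep their districts. Consider people at a far barycenter $q$ who belong to district $j$. Let $t=|q-c_j|$, and let $y$ be the position of their atom.

If $f(q)\le\varepsilon\max\{t,s_j\}$, they also keep their district. In this case,
$$f(q)^2+|y-c_j|^2\le t^2+O(\varepsilon)(t^2+s_j^2).$$

Otherwise, we *release* them. District $j$ releases only $O(\varepsilon^2)$ population. Indeed, the population with $t>s_j/\varepsilon$ is at most $\varepsilon^2$. The other released people have $\rho(q)\ge f(q)/4>\varepsilon s_j/4$, and they lie in $O(\varepsilon^{-4})$ squares of diameter $\varepsilon s_j/8$. By Lemma 1(c), each square holds less than $\eta=\varepsilon^6$ of them. For all released people,
$$f(q)^2\le(t+f(c_j))^2\le(1+\varepsilon)t^2+O(s_j^2/\varepsilon),$$
and the last term totals $O(\varepsilon)s_j^2$ over district $j$.

Summing over all cases, $E$ plus the cost of the unreleased people at their atoms is at most $(1+O(\varepsilon))\mathrm{OPT}$. Now assign the released people of each main atom in the same proportions as its unreleased people. This multiplies each load and moment by at most $1+O(\varepsilon^2)$.

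(b) Near tiles move negligibly. For far tiles, (1) gives
$$|q-c_j|^2\le(1+\varepsilon)|q-y|^2+(1+1/\varepsilon)|y-c_j|^2.$$
The first terms total $(1+O(\varepsilon))E$. The second terms total $O(\varepsilon)W$, because far tiles form an $O(\varepsilon^2)$ fraction of their atoms. □

### 4.3. Tokens

Each tile $Q$ contains a *pad*: an open disc of radius $\varepsilon^2/(4\Delta)$ that lies within $\varepsilon^2$ of $q_Q$ and inside the Voronoi cell of the site of $Q$. Such a disc exists because the cell is convex and contains a unit disc about its site.

Let $u:=\varepsilon^{19}$. Every atom has population at least $u/\varepsilon$. Replace an atom of population $M$ by $\lfloor M/u\rfloor$ *tokens*, each representing an equal population in $[u,(1+\varepsilon)u]$. Place them at distinct points in the pad at the atom's position, on a grid of spacing $(\varepsilon/k\Delta)^{O(1)}$. This movement is negligible. There are at most $k/u$ tokens.

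## 5. Analysis of Local Search

For a group $A$ of tokens with centroid $c_A$, let $\operatorname{cost}(A):=\sum_{x\in A}|x-c_A|^2$. Note that $(\operatorname{diam}A)^2\le2\operatorname{cost}(A)$. Put
$$\ell:=\lfloor(L-2\varepsilon)/u\rfloor,\qquad\ell':=\lceil(U+\varepsilon)/u\rceil,\qquad m:=\ell'+1 .$$
A partition into $k$ groups is *strict* if all sizes lie in $[\ell,\ell']$, and *admissible* if they lie in $[\ell-1,\ell'+1]$. An admissible partition is $b$-*optimal* if no set of at most $b$ groups can be repartitioned, into equally many groups of admissible size, at lower cost.

The next lemma supplies the geometry needed for contiguity.

**Lemma 3.** *Suppose that all groups have at most $m$ tokens and that no exchange of two tokens lowers the cost. Let $A$ and $A'$ be distinct groups.*

*(a) Their convex hulls are disjoint.*

*(b) We have $|c_A-c_{A'}|\ge\operatorname{diam}A/(2m)$.*

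*(c) For $x\in A$, the point $c_{A'}$ lies outside the closed disc with diameter $[x,c_A]$.*

*(d) Any disc of radius $t$ contains tokens from only $O(m^2)$ groups of diameter at least $t$.*

**Proof.** Exchanging $x\in A$ with $y\in A'$ changes the cost by
$$2\langle x-y,c_A-c_{A'}\rangle-\bigl(1/|A|+1/|A'|\bigr)|x-y|^2.$$
Therefore,
$$\langle x-y,\,c_A-c_{A'}\rangle\ge|x-y|^2/m>0. \tag{3}$$
This gives (a). It also gives $|x-y|\le m|c_A-c_{A'}|$, and hence (b). Averaging (3) over $y$ gives $\langle x-c_{A'},c_A-c_{A'}\rangle>0$, which is (c).

For (d), center the disc at the origin. By (b), only $O(m^2)$ of the groups in question have $|c_A|\le10t$. Each of the others has diameter at least $0.9|c_A|$.

Suppose that two of the others have centroids in the same $60^\circ$ sector, with $|c_A|\ge10|c_{A'}|$. For a token $x\in A$ in the disc,
$$\langle x-c_{A'},c_A-c_{A'}\rangle\le(0.11-0.5+0.1)\,|c_A|\,|c_{A'}|<0,$$
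contrary to (c). Thus, within each of six sectors, the norms of these centroids differ by a factor less than ten. By (b), each sector contains $O(m^2)$ of them. □

**Theorem 3.** *There is an integer $b\ge2$, depending only on $\varepsilon$, such that every $b$-optimal partition costs at most $1+\varepsilon$ times the cheapest strict partition.*

The proof is in Appendix A. We use the theorem to label the tiles.

**Proposition 1.** *Within the time bound of Theorem 1, one can compute a $b$-optimal partition $A_1,\dots,A_k$, with centroids $c_j$ and diameters $d_j$, and a label in $\{1,\dots,k\}$ for each tile, such that:*

*(a) the tiles of each label have total population in $[L-O(\varepsilon),U+O(\varepsilon)]$;*

*(b) sending each parcel to the center $c_j$ of its tile's label costs at most $(1+O(\varepsilon))\mathrm{OPT}$;*

*(c) if $Q$ has label $j$, then $A_j$ has a token in the Voronoi cell of the site of $Q$; and*

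*(d) $\sum_jd_j^2=O(\mathrm{OPT}/u)$.*

**Proof.** Lemma 2(a) gives a fractional assignment of tokens with sizes in $[\ell,\ell']$. By integrality of the transportation problem, there is a strict partition whose cost, multiplied by $u$, is at most $(1+O(\varepsilon))\mathrm{OPT}-E$.

Run the local search. The tokens lie on a grid and groups have at most $m$ tokens, so each step gains at least $(\varepsilon/k\Delta)^{O(1)}/m!$. Each step examines at most $(2k)^b$ sets of groups. This gives the time bound.

By Theorem 3, the resulting partition obeys the same cost bound, with a larger $O(\varepsilon)$ term. This gives (d). By Lemma 2(b), the partition induces a fractional labeling of the tiles that satisfies (a) and (b), and whose support satisfies (c).

It remains to round. For each $j$, list the tiles with a positive fraction of label $j$ in nonincreasing order of population. Pour these fractions into consecutive slots of capacity one, so that all slots but the last are full. By integrality of bipartite matching, there is an integral assignment of tiles to slots, on the same support and of no greater cost, that keeps the full slots full.

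The tile in a slot has population at most the fractional population of the preceding slot, and at least that of the following slot. Each load therefore changes by at most $\eta$. □

## 6. Imposing Contiguity

We first connect the tiles of each label by curves, and then replace the curves by parcels.

**Definition 2** (Wiring). A *wiring of thickness $B$* consists of pairwise disjoint connected sets $F_1,\dots,F_k$ in the interior of $\Omega$. Each is a finite union of segments, $F_j$ meets the interior of every tile labeled $j$, and each tile meets at most $B$ segments in total.

### 6.1. Constructing a Thin Wiring

**Proposition 2.** *If $\Omega$ is convex, one can compute a wiring of modest thickness in which each $F_j$ contains $c_j$, meets a modest number of tiles, and satisfies*
$$|z-c_j|\le f(z)+f(c_j)+2d_j\qquad\forall z\in F_j. \tag{4}$$

**Proof.** The *star* $S_j$ is the union of the segments $[c_j,x]$ for $x\in A_j$. The stars lie in the interior of $\Omega$, and they are disjoint by Lemma 3(a).

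Choose a generic *marker* in each pad. For each site $a$, let $K_a$ be a very small open convex neighborhood of the convex hull of its markers and tokens. We may take $K_a$ inside both $\Omega$ and the Voronoi cell of $a$, so these sets are disjoint.

**Claim 1.** *Each site has a modest number of tiles and tokens. Each $K_a$ meets a modest number of tiles, and each tile meets a modest number of the sets $K_a$.*

A tile that belongs to $a$ or meets $K_a$ contains a point $x$ with $|x-a|\le5\rho(x)$, so Lemma 1(b) applies. The number of tokens of $a$ is at most $\eta/u$ times its number of tiles.

Now suppose that $K_a$ meets $Q$, and let $x$ be the marker or token of $a$ farthest from $a$. Every point of $K_a$ is within $11\rho(x)$ of $x$, so $|x-q_Q|=O(\rho(x))$. By Lemma 1(b), there are a modest number of choices for the tile containing $x$. That tile determines $a$. ■

**Claim 2.** *Each star meets a modest number of tiles.*

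Consider a segment $[c_j,x]$. Lemma 1(b) handles the points within distance one of its ends. Cover the rest by $O(\log\Delta)$ discs $D(z,t/4)$, where $z$ is on the segment and $t$ is its distance to the nearer end.

By Lemma 3(c), the disc $D(z,t)$ contains no centroid other than $c_j$. Every other group with a token in $D(z,t/2)$ therefore has diameter at least $t/2$. By Lemma 3(d), the disc $D(z,t/2)$ contains $O(m^3)$ tokens.

Let a tile $Q$ meet $D(z,t/4)$ at $x'$. The tiles with $|x'-z|\le100\rho(x')$ are modest in number. Otherwise $\rho(x')<t/400$, and the site $a$ of $Q$ satisfies $|a-z|\le0.27t$. Take a token $y$ of $a$. Either $y$ is one of the $O(m^3)$ tokens in $D(z,t/2)$, or
$$5\rho(y)\ge|y-a|\ge0.46\,|y-z|.$$
In the latter case, Lemma 1(b) leaves a modest number of choices for the tile containing $y$. So there are a modest number of choices for $a$, and hence for $Q$ by Claim 1. ■

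**Claim 3.** *Each tile meets a modest number of stars.*

Let $t=\operatorname{diam}Q$, and suppose that $S_j$ meets $Q$. If $d_j<t$, then $A_j$ has a token in one of the $O(1)$ tiles within $2t$ of $q_Q$. These tiles hold a modest number of tokens.

Otherwise, $d_j$ lies in one of $O(\log(\Delta/\varepsilon))$ ranges $[s,2s)$ with $s\ge t$. Then $|c_j-q_Q|\le3s$, and Lemma 3(b) allows only $O(m^2)$ groups per range. ■

Next we connect the markers to the stars. Fix a site $a$. For each label $j$ used by its tiles, choose one token of $A_j$ in $K_a$ as an *anchor*. This is possible by Proposition 1(c). Label each marker as its tile is labeled, and give the anchor from $A_j$ the label $j$.

Use coordinates in which these points have distinct abscissae. Let $\gamma$ and $\lambda$ be the piecewise linear functions that interpolate their ordinates and their labels. For a small $\xi>0$, the *wire* of label $j$ is the graph of
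$$\gamma+\xi\,(j-\lambda). \tag{5}$$
The wires are disjoint arcs in $K_a$. Each has a modest number of segments and passes through all the points of its own label.

Stars may still cross wires. For generic choices, every intersection other than an anchor is a transversal crossing. An anchor divides its wire into at most two arms, each with a free end. At each crossing, cut a tiny piece out of the star and insert a *detour*. The detour follows the arm to its free end, turns around it, and returns on the other side.

The detours on one arm are nested, with crossings nearer the free end receiving wider detours. All stay in a thin neighborhood of the arm inside $K_a$. They therefore create no new intersections.

Let $F_j$ consist of the modified star $S_j$ and the wires of label $j$. These sets are connected and disjoint. By Claims 1 and 3, each $K_a$ contains a modest number of crossings, so the thickness is modest.

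Every point $z\in F_j\setminus S_j$ lies in a set $K_a$ that also contains some point $z'\in S_j$. Claims 1 and 2 thus show that $F_j$ meets a modest number of tiles. Moreover,
$$|z-c_j|\le|z-a|+|a-z'|+d_j=f(z)+f(z')+d_j\le f(z)+f(c_j)+2d_j .$$
Points of $S_j$ are within $d_j$ of $c_j$, so (4) holds. □

### 6.2. From a Wiring to Districts

The next result does not require convexity.

**Proposition 3.** *Given a wiring of thickness $B$, where $\delta B/\varepsilon^4$ is below a small constant, one can compute a partition into contiguous districts $V_1,\dots,V_k$ with the following properties for every tile $Q$.*

*(a) The parcels allotted to $Q$ that do not receive its label have total population $O(B\delta)$.*

*(b) If a parcel allotted to $Q$ lies in $V_j$, then $F_j$ meets a tile within distance $O(\operatorname{diam}Q)$ of $Q$.*

*(c) If $F_j$ meets $Q$, then $V_j$ has a parcel whose center is within $O(\operatorname{diam}Q)$ of $Q$.*

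**Proof.** *Step 1: Parcels are much smaller than tiles.* Let $t_Q:=h\,r(q_Q)$. By (F1), parcels that meet $Q$ or are allotted to it have diameter at most $2t_Q$. We claim that
$$t_Q=O(\delta\varepsilon^{-4})\operatorname{diam}Q. \tag{6}$$
Write $\rho=\rho(q_Q)$. If $\rho\ge r(q_Q)/2$, then $t_Q\le2\delta\rho$. Otherwise, cover the centers in $D(q_Q,\rho)$ by $O((1+\rho/t_Q)^2)$ discs of radius $t_Q/2$ centered in that set. Each holds at most $\delta^2$ by (F2), and together they hold at least $\varepsilon^6$. Hence $t_Q=O(\delta\varepsilon^{-3}\rho)$. In both cases, Lemma 1(a) gives (6). We may therefore assume that $Bt_Q/\operatorname{diam}Q$ is as small a constant as we wish.

*Step 2: Redrawing the wiring.* Translate the wiring by a tiny generic vector, so that it crosses tile sides transversally and avoids their corners. An *interface* is a segment of positive length that forms the common border of two tiles. Nearby tiles have comparable diameters, so $Q$ has $O(1)$ interfaces, each of length comparable to $\operatorname{diam}Q$.

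Each interface has at most $B$ crossing points. Replace these by *portals*, spaced evenly over its middle third in the same order. Every portal of $Q$ is then at distance at least a constant times $\operatorname{diam}Q/B$ from all other portals.

The components of the wiring inside $Q$ partition its portals into at most $B$ classes. Every component has a portal, because each label is used by at least two tiles. No two classes interleave around $\partial Q$, because the components are disjoint.

Choose a *principal* class whose label is that of $Q$, and cut $\partial Q$ open at one of its portals. The *span* of any other class is the arc from its first portal to its last. Spans are nested or disjoint. A span contains no principal portal and no portal of an enclosing class. The *depth* of a nonprincipal class is one plus the number of classes nested inside its span.

Give the point $(1-\theta)p+\theta q_Q$ the coordinates $(p,\theta)$, where $p\in\partial Q$. Let $\theta_Q:=C_1t_Q/\operatorname{diam}Q$ for a large constant $C_1$. By Step 1, we may assume $(B+1)\theta_Q\le1/2$. Draw a *comb* for each class as follows.

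- A class of depth $i$ receives the curve $\theta=i\theta_Q$ over its span. It also receives a radial stub from each of its portals to that curve.
- The principal class receives the *core* $\theta\ge(B+1)\theta_Q$, with a radial stub from each of its portals to the core.

Points of different combs in $Q$ differ by at least $\theta_Q$ in $\theta$, or by at least one portal spacing in $p$. On $\theta\le1/2$, these coordinates distort distances by only a constant factor when $\theta$ is measured in units of $\operatorname{diam}Q$. So, for large $C_1$, different combs in $Q$ are more than $2t_Q$ apart.

If combs in different tiles come within $2t_Q$ of each other, they do so on stubs, within $O(t_Q)$ of their portals. These portals must then coincide.

Let $F_j'$ be the union of the combs that come from $F_j$. It is connected, since combs share portals exactly as the original components shared crossing points. No parcel meets two of the sets $F'_j$.

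*Step 3: Assigning parcels.* Put in $V_j$ every parcel that meets $F_j'$. These parcels cover a connected open neighborhood of $F_j'$, which remains connected when the finitely many parcel corners are deleted. They are therefore connected in the contiguity graph. This also proves (c).

Color the tiles with $O(1)$ colors so that no parcel meets two tiles of one color, and process the colors in turn. The parcels meeting the interior of a tile induce a connected subgraph, and those meeting its core are already assigned. Within this subgraph, repeatedly give an unassigned parcel the district of an assigned neighbor. Contiguity is preserved. A label travels across at most one tile per color, which proves (b).

Finally, a parcel allotted to $Q$ meets the core unless its center is within $O(Bt_Q)$ of $\partial Q$. Such centers are covered by $O(B\operatorname{diam}Q/t_Q)=O(B/h)$ discs of radius $t_Q/2$ centered among them. Each disc holds at most $\delta h$ by (F2). This proves (a). □

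### 6.3. Proof of Theorem 1

Apply Propositions 1, 2, and 3 in turn. The last two steps take polynomial time.

Each $F_j$ meets a modest number of tiles, including all tiles labeled $j$. By Proposition 3(a) and (b), each district therefore gains and loses population at most $\beta$, where $\beta$ is $\delta$ times a modest quantity. Choose $C$ so that $\beta\le\varepsilon^2u$. The populations then lie in $[L-O(\varepsilon),U+O(\varepsilon)]$.

Let $s_j^2$ be the moment of label $j$ in Proposition 1(b), and let $R_j:=s_j+d_j$. Then $\sum_jR_j^2=O(\mathrm{OPT}/u)$. By Lemma 1(d), we have $\rho(c_j)\le2s_j$, and hence $f(c_j)\le10s_j$.

Suppose that parcel $v$ moves from label $i$ to district $j$. Some point of $F_j$ is within $O(\varepsilon\rho(z_v))$ of $z_v$. By (4) and the Lipschitz property of $f$ and $\rho$,
$$|z_v-c_j|\le f(z_v)+O(\varepsilon\rho(z_v))+O(R_j)\le(1+O(\varepsilon))\,|z_v-c_i|+O(R_i+R_j).$$
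Square this using (1) and sum over the moved parcels. The cost increases by at most
$$O(\varepsilon)\mathrm{OPT}+O(\beta/\varepsilon)\sum_jR_j^2=O(\varepsilon)\mathrm{OPT}.$$

Since $c_j\in F_j$, Proposition 3(c) gives a parcel of $V_j$ whose center is within $O(\varepsilon s_j)$ of $c_j$. Moving $c_j$ there is negligible. The Hess objective is thus at most $(1+O(\varepsilon))\mathrm{OPT}$. □

## 7. Exact Population Bounds and Nonconvex States

Write $\mathrm{OPT}_\tau$ for the value of the relaxation with bounds $1\pm\tau$. The following lemma, proved in Appendix B, says that a slightly smaller tolerance costs little.

**Lemma 4.** *For $0<\tau\le1/4$, we have $\mathrm{OPT}_\tau=O(\Delta^2)$. Moreover, there is a $\lambda=\Theta(\varepsilon^2\tau^3)$ such that*
$$\mathrm{OPT}_{(1-\lambda)\tau}\le\mathrm{OPT}_\tau+O(\varepsilon\Delta^2).$$

**Proof of Theorem 2.** Use the bounds $1\pm(1-\lambda)\tau$, and an accuracy $\varepsilon'$ equal to a small constant times $\lambda\tau$. Population errors of $O(\varepsilon')$ then stay within $[L,U]$. Part (a) follows from Theorem 1 and Lemma 4.

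For (b), compute the labeling of Proposition 1 with accuracy $\varepsilon'$. The tiles and their interfaces form a connected graph. Draw a spanning tree of it by joining markers to midpoints of interfaces. Walking closely around this tree gives a simple polygonal arc in the interior of $\Omega$. We can make the arc pass through every marker, with $O(1)$ segments in each tile.

In a thin strip along the arc, draw $k$ parallel copies of it. Shift them sideways as in (5), so that copy $j$ passes through the markers labeled $j$. This is a wiring of thickness $O(k)$.

By Proposition 3(a) and Lemma 1(b), the total population that changes label is $k^2\delta$ times a modest quantity. For large $C$, this is at most $\varepsilon'$. The populations therefore lie in $[L,U]$, and the cost rises by at most $\varepsilon'\Delta^2$. Replacing each $c_j$ by its district's centroid can only lower the cost. Lemma 4 completes the proof. □

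## 8. Conclusion

On fine maps of convex states, contiguity changes the value of the Hess model very little, and nearly optimal contiguous plans can be found for any number of districts. This gives a rigorous counterpart to the experiments of Validi et al. (2022).

The results have limits. They do not cover coarse maps, and the constants are too large to certify any actual census map. The running time is polynomial in $\Delta$, not in $\log\Delta$. We do not bound the time needed to prove exact optimality by branch-and-cut. It would be interesting to remove $\log\Delta$ from the fineness condition, and to allow only parcel centers in the nonconvex case.

## Appendix A. Proof of Theorem 3

We use the following result of Le and Than (2022, Theorem 1). Consider a graph on $N$ distinct points in the plane. Suppose that, for every $t\ge0$, each disc of radius $t$ centered at a vertex is left by at most $\nu$ edges of length at least $t$. Then the graph has a balanced separator of size $O(\nu\sqrt N)$.

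The hypothesis passes to subgraphs. Recursive separation therefore leaves components of at most $s$ vertices after $O(\nu N/\sqrt s)$ deletions (Lipton and Tarjan 1980).

Let $\mathcal A$ be $b$-optimal, and let $\mathcal O$ be a cheapest strict partition. Lemma 3 applies to both. We write $O_m(\cdot)$ for bounds whose constants depend on $m$.

Call two groups of $\mathcal A$ adjacent if they meet a common group of $\mathcal O$. This graph has maximum degree at most $m^2$. Choose a maximal family of disjoint connected sets of $m^2$ groups. Attach each remaining component to an adjacent chosen set if there is one, and otherwise leave it by itself. The resulting sets are *clumps*. Each clump is connected and has $O_m(1)$ groups. It has at least $m^2$ groups unless it is a whole component.

Let $\Gamma$ be the graph of clumps, with two clumps adjacent if they meet a common group of $\mathcal O$. Its degrees are bounded by some $d=O_m(1)$ with $d\ge1$. Position each clump at one of its tokens.

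The weight $w(K)>0$ of a clump $K$ is the total cost of its own groups and of the groups of $\mathcal O$ that meet it. The total weight satisfies $W\le\operatorname{cost}(\mathcal A)+m\operatorname{cost}(\mathcal O)$.

**Claim A.1.** *The graph $\Gamma$ satisfies the separator hypothesis with $\nu=O_m(1)$.*

**Proof.** The positions of adjacent clumps are joined by at most $R=O_m(1)$ steps, each within a group of $\mathcal A$ or $\mathcal O$. Consider an edge of length at least $t>0$ that starts in a disc of radius $t$. Its first step of length at least $t/R$ starts within $2t$ of the center of the disc.

Cover that region by $O(R^2)$ discs of radius $t/R$. Lemma 3(d) leaves $O_m(1)$ choices for the group containing this step. Each such group is within $R$ steps of only $O_m(1)$ tokens, which bounds the number of edges. The case $t=0$ is the degree bound. ■

**Claim A.2.** *For every integer $q\ge2$, the clumps can be partitioned into parts of size bounded in terms of $m$ and $q$, so that the clumps with a neighbor in another part have total weight $O_m(W/q)$.*

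**Proof.** We smooth the weights; compare Dvořák (2016). Let
$$w'(K):=\sum_{K'}w(K')\,(2d)^{-\operatorname{dist}_\Gamma(K,K')}.$$
Then $w'\ge w$ and $\sum_Kw'(K)\le2W$. Adjacent clumps have values of $w'$ within a factor $2d$.

Give $K$ the level $\lfloor\log_{2d}w'(K)\rfloor$, and delete the residue class of levels modulo $q$ with the least $w'$-weight. Within each remaining component, $w'$ varies by a factor at most $(2d)^q$. By Claim A.1, deleting a fraction at most $1/(q(2d)^q)$ of its clumps breaks it into pieces of bounded size.

All deleted clumps together have $w'$-weight at most $4W/q$. Including their neighbors multiplies this by at most $1+2d^2$. Take as parts the remaining pieces and the individual deleted clumps. ■

*Mark* each clump that has a neighbor in another part, and *dissolve* each group of $\mathcal O$ that meets a marked clump. A group of $\mathcal O$ that meets an unmarked clump lies entirely within that clump's part.

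Each marked clump $K$ starts a *pool* containing all its tokens. Add every other token of a dissolved group to the pool of a marked clump that the group meets. The pools partition the tokens of the dissolved groups, and each lies within one part.

The pool of $K$ has between $m^2$ and $O_m(1)$ tokens. Any two of them are joined by $O_m(1)$ steps within groups counted in $w(K)$. Hence every partition of this pool costs $O_m(w(K))$.

If any group was dissolved, let $\bar s\in[\ell,\ell']$ be the average size of the dissolved groups. Give a pool of $t$ tokens a number $k'\in\{\lfloor t/\bar s\rfloor,\lceil t/\bar s\rceil\}$ of new groups. We can choose these numbers to sum to the number of dissolved groups.

Since $t\ge m^2$, we have $k'\ge\bar s$, and so $|t/k'-\bar s|\le\bar s/k'\le1$. Splitting each pool as evenly as possible therefore gives admissible sizes. Together with the undissolved groups, this yields an admissible partition $\mathcal N$ whose groups each lie in one part. Moreover,
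$$\operatorname{cost}(\mathcal N)\le\operatorname{cost}(\mathcal O)+O_m(W/q).$$

Let $S$ bound the number of tokens in a part. The *surplus* of a part is its number of groups in $\mathcal N$ minus its number in $\mathcal A$. Surpluses lie in $[-S,S]$ and sum to zero, so they can be ordered with all partial sums in $[-S,S]$. By the pigeonhole principle, some nonempty set of at most $2S+1$ parts has zero total surplus. Repeating, we divide all parts into bundles of this kind.

Take $b:=(2S+1)S$. By $b$-optimality, $\mathcal A$ costs no more than $\mathcal N$ on each bundle. Summing over bundles gives
$$\operatorname{cost}(\mathcal A)\le\operatorname{cost}(\mathcal O)+O_m(1/q)\bigl(\operatorname{cost}(\mathcal A)+\operatorname{cost}(\mathcal O)\bigr).$$
Since $m=O(\varepsilon^{-19})$, a large enough $q$ depending only on $\varepsilon$ proves the theorem. □

## Appendix B. Proof of Lemma 4

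We use a space-filling curve, as in Platzman and Bartholdi (1989). Hilbert's curve $\gamma$ maps $[0,1]$ onto a square of side $\Delta$ containing $\Omega$, with $|\gamma(s)-\gamma(s')|^2=O(\Delta^2|s-s'|)$. Order the population along it and cut it into $k$ equal pieces. The squared diameters of the pieces sum to $O(\Delta^2)$, so $\mathrm{OPT}_\tau=O(\Delta^2)$.

Take an optimal plan with loads $m_j$, centroids $c_j$, and moments $s_j^2$. Number the districts in the order of their centroids along the curve, and let $g_j:=|c_j-c_{j+1}|$. Then $\sum_j(s_j^2+g_j^2)=O(\Delta^2)$.

A *transfer* of size $\phi$ between districts $j$ and $j+1$ moves a proportional share of the donor's original population. It raises the cost by $\phi g_j^2$. Set
$$t:=\lceil12/\tau\rceil,\qquad M:=t^3/\varepsilon,\qquad\lambda:=\varepsilon/(100M).$$
The *target* load of district $j$ is $1+(1-\lambda)(m_j-1)$.

If $k\le100M$, transfers of size at most $\lambda k\le\varepsilon$ bring all districts to their targets. They cost $O(\varepsilon\Delta^2)$.

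Otherwise, divide the order into $N\ge100$ runs of $M$ districts, appending the remainder to the last run. Divide the first $M$ districts of each run into windows of $t$ consecutive districts. Choose one window per run, independently and uniformly at random. Within each run, transfers of size at most $2M\lambda\le\varepsilon$ bring all districts outside the chosen window to their targets. These cost $O(\varepsilon\Delta^2)$ and change the window's population by at most one.

Consider the sum of $m_j-1$ over the chosen windows. Its mean has absolute value at most $t\tau$, and its variance is at most $Nt^2\tau^2$. By Chebyshev's inequality, with probability at least $3/4$ its absolute value is at most
$$t\tau(1+2\sqrt N)\le Nt\tau/4.$$
In that event, the districts in the chosen windows have an average load $\bar s\in[1-\tau/2,1+\tau/2]$ after the transfers.

Replace a chosen window of population $X$ by $\lfloor X/\bar s\rfloor$ or $\lceil X/\bar s\rceil$ districts of equal load, keeping the total number of districts fixed. Each window receives at least $t/2$ districts. The new loads are therefore within $3/t\le\tau/4$ of $\bar s$, and so within $(1-\lambda)\tau$ of one.

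Center all new districts of a window at one of its old centroids. The cost rises by $O(t^2)$ times the sum of $s_j^2+g_j^2$ over the chosen windows, plus $O(\varepsilon\Delta^2)$ for transferred population. Each district lies in a chosen window with probability at most $t/M$. The expected increase is thus $O(t^3/M+\varepsilon)\Delta^2=O(\varepsilon\Delta^2)$. By Markov's inequality, some choice of windows satisfies both the load bounds and the cost bound. □
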